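# The Exact Price of Model-Free Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-based reinforcement learning (RL) fits a value function and leaves the dynamics unmodeled. On linear quadratic (LQ) systems it has consistently needed more data than model-based control, but lower bounds have been available only for particular algorithms. We determine the best regret attainable by any learner that relies on the form of the optimal value function and not on exact linearity of the dynamics.

At every stabilizable LQ system with $n$ states and $d$ inputs, the local minimax regret over processes with a quadratic optimal $Q$-function is $(2d\|Z\|_*+o(1))\sqrt T$. Here $Z$ is an explicit $n\times n$ matrix and $\|\cdot\|_*$ is the nuclear norm. A temporal difference algorithm attains this constant to any prescribed accuracy. On the LQ system itself, a model-based learner attains the same expression with the Frobenius norm, which can be smaller by a factor of $\sqrt n$. We also prove a finite-time lower bound of order $nd\sqrt T$ that holds even if the Bellman backup of every quadratic function is quadratic.

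## 1 Introduction

A *model-based* RL algorithm estimates the transition dynamics and plans with the estimate. A *model-free* algorithm of the value-based kind fits a value function to temporal difference (TD) errors. Its justification is the Bellman equation, which can hold within a simple function class even when the dynamics have no simple description. Whether this freedom has a statistical cost is a basic question in RL.

LQ control is the standard test case with continuous states and actions. Abbasi-Yadkori, Lazić and Szepesvári (2019) gave the first efficient model-free algorithm with sublinear regret for it, and found experimentally that a model-based method did better. Later work improved the dependence on the horizon $T$, but a gap in the dimension remained. It has not been known whether the gap is inherent, or how large it must be.

A lower bound requires a definition of model-free learning. We define it by what the learner may assume. The learner knows that the optimal $Q$-function is quadratic. It may even know that the dynamics are arbitrarily close to a given linear system. It may not assume that they are exactly linear.

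We solve the resulting problem, including the leading constant. Let $H$, $\Gamma$ and $\Sigma$ be the value matrix, closed-loop matrix and stationary covariance of the optimal policy. Let $W$ be the noise covariance, and put
$$Z=W^{1/2}H\Gamma\Sigma^{1/2}.$$
Then, to leading order,
$$\text{optimal model-free regret}=2d\,\|Z\|_*\sqrt T,\qquad \text{regret of a model-based learner}=2d\,\|Z\|_F\sqrt T .$$
The ratio lies between $1$ and $\sqrt n$. It exceeds $1$ whenever the open-loop matrix has rank at least two.

The lower bound comes from a simple construction. Perturb a linear system, and keep only the component of the perturbation along the gradient of the value function. After a small correction, the resulting nonlinear system has the same optimal $Q$-function as the fully perturbed one. Each transition, however, now carries one noisy measurement of the perturbation instead of $n$. Allocating these measurements optimally among directions gives the nuclear norm.

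For the upper bound, the difficulty is that only the optimal policy is known to have a quadratic value function. We handle this with a pilot estimate, an on-policy refinement, and one policy improvement step. Reaching the exact constant also uses exploration whose intensity depends on the state.

### 1.1 Related work

Model-based $\widetilde O(\sqrt T)$ regret was shown by Abbasi-Yadkori and Szepesvári (2011), and with efficient algorithms by Cohen et al. (2019) and Mania et al. (2019). Simchowitz and Foster (2020) identified the rate $\widetilde\Theta(d\sqrt{nT})$. Ziemann and Sandberg (2022) sharpened the system dependence of the lower bound using the van Trees inequality. Wang and Janson (2021) computed exact asymptotics for a certainty equivalence algorithm, and Liu (2026) studies when structured linear models allow logarithmic regret. Our lower bound borrows two devices from Simchowitz and Foster: perturbations that leave the optimal closed loop unchanged, and regression of the learner's actions on its states.

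Among model-free methods, Abbasi-Yadkori et al. (2019) obtain regret of order $T^{2/3+\xi}$, and Krauth et al. (2019) obtain $\widetilde O(T^{2/3})$. Cassel and Koren (2021) reach $\widetilde O(\sqrt T)$ with policy gradients, with a factor $dn^{3/2}$ and further system-dependent factors. Our algorithm follows the first of these papers in estimating a state value function on-policy and then using random actions to improve the policy. The improvement step is a one-step estimator in the sense of Le Cam (see van der Vaart, 1998).

The closest work is Tu and Recht (2019). They prove gaps for two specific methods, least squares temporal difference learning (LSTD) and REINFORCE. They leave open a bound for all model-free algorithms, and suggest the definition of Sun et al. (2019), in which a state is seen only through the values that candidate $Q$-functions take at it. Quadratic functions determine the state, so that definition is no restriction in LQ control.

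We use instead the class of all processes with a realizable optimal value function, as in Foster et al. (2023). Cheikhi and Russo (2024) argue, for policy evaluation, that value-based methods are inefficient when value functions cannot encode the structure of the dynamics. Our result quantifies this effect for regret. It is a counterpart in control of efficiency bounds under conditional moment restrictions (Chamberlain, 1987).

## 2 Preliminaries

States are $x\in\mathbb R^n$, actions are $a\in\mathbb R^d$, and $z=(x,a)$. The cost is $c(z)=z^\top Cz$, where $C=\mathrm{diag}(M,N)\succ0$ is known. The process starts at $x_1=0$ and follows an unknown kernel, $x_{t+1}\sim P(\cdot\mid z_t)$. Algorithms may randomize and may know $T$. We write $c_t=c(z_t)$ and $|y|_X^2=y^\top Xy$.

Let $\mathcal S(G)=G_{11}-G_{12}G_{22}^{-1}G_{21}$, so that $\min_a z^\top Gz=x^\top\mathcal S(G)x$ for $G\succ0$. Let $\mathcal Q$ be the class of kernels with a quadratic optimal $Q$-function. That is, $P\in\mathcal Q$ if there are $G_P\succ0$ and $\lambda_P$ such that, with $H_P=\mathcal S(G_P)$,
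$$z^\top G_Pz+\lambda_P=c(z)+\mathbf E_P\big[\,|x_+|^2_{H_P}\mid z\,\big]\qquad\text{for all } z. \tag{1}$$
Put $R_P=G_{P,22}$ and $K_P=R_P^{-1}G_{P,21}$. The policy $a=-K_Px$ attains the optimal average cost, which is $\lambda_P$ (see (4) and Lemma 3.6). We define
$$\mathrm{Regret}_T(P)=\mathbf E\sum_{t=1}^Tc_t-T\lambda_P .$$

### 2.1 Linear quadratic control

An LQ system has dynamics $x_+=Fz+w$, where $F=(A\;\,B)$ is stabilizable, $w\sim\mathcal N(0,W)$ and $W\succ0$. We also write $F$ for its kernel. We use the following standard facts (Bertsekas, 1995).

The equation $H=\mathcal S(C+F^\top HF)$ has a unique positive semidefinite solution, and iterating the right side from $0$ converges to it. Equation (1) holds with $G=C+F^\top HF$ and $\lambda=\mathrm{tr}(HW)$. With $R=G_{22}$ and $K=R^{-1}G_{21}$, the matrix $\Gamma=A-BK$ is stable. The stationary covariance solves $\Sigma=\Gamma\Sigma\Gamma^\top+W$.

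Since $\Gamma=(I+BN^{-1}B^\top H)^{-1}A$, the matrix $Z=W^{1/2}H\Gamma\Sigma^{1/2}$ has the same rank as $A$.

### 2.2 Model-free guarantees

Let $\mathcal Q(F,\varepsilon)$ consist of the kernels in $\mathcal Q$ whose transitions can be generated as
$$x_+=Fz+w+e,\qquad w\mid z\sim\mathcal N(0,W),\qquad \mathbf E\Big[\exp\frac{|e|^2}{\varepsilon^2(1+|z|^2)}\,\Big|\,z\Big]\le2 .$$
The term $e$ may depend on $z$ and $w$ in any way. This allows small nonlinearities, non-Gaussian noise and multiplicative noise, provided that (1) holds. We write $P_T\to F$ if $P_T\in\mathcal Q(F,\varepsilon_T)$ for some $\varepsilon_T\to0$.

By analogy with regular estimators, we call an algorithm *regular at $F$* if
$$\mathrm{Regret}_T(P_T)\le\mathrm{Regret}_T(F)+o(\sqrt T)\qquad\text{whenever }P_T\to F.$$
A regular algorithm does not owe its performance on $F$ to exact linearity. Some such condition is needed for a statement about $F$ alone, since an algorithm could have $K$ built in. The minimax statements below do not need it.

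## 3 Model-free control of LQ systems

Our algorithm uses *profiles*, which are nonzero, bounded, Lipschitz functions $v:\mathbb R^n\to[0,\infty)$. A profile specifies how strongly to explore at each state. Below, $\zeta_t\sim\mathcal N(0,I_d)$ are independent, $\langle\cdot\rangle$ is the average over the current phase, and phase lengths are rounded up.

> **Algorithm 1** (horizon $T$, stabilizing gain $K_1$, finite set $\mathcal V$ of profiles)
>
> 1. **Pilot.** Play $a_t=-K_1x_t+\zeta_t$ for $T_1=T^{2/5}$ rounds. For symmetric $X$, fit $c_t+|x_{t+1}|_X^2$ by $z_t^\top G'z_t+\ell$ using least squares, and call the fitted symmetric matrix $\widehat{\mathcal T}X$. Starting from $X=0$, repeat $X\leftarrow\mathcal S(\widehat{\mathcal T}X)$ for $\lceil\log^2T\rceil$ steps. Set $\widehat G=\widehat{\mathcal T}X$, $\widehat R=\widehat G_{22}$ and $K_2=\widehat R^{-1}\widehat G_{21}$.
>
> 2. **Evaluation.** Play $a_t=-K_2x_t$ for $T_2=T^{4/5}$ rounds. Solve the LSTD equations $\langle\delta_t\rangle=0$ and $\langle\delta_tx_tx_t^\top\rangle=0$ for $(\widehat H,\widehat\lambda)$, where
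> $$\delta_t=c_t-\widehat\lambda+|x_{t+1}|^2_{\widehat H}-|x_t|^2_{\widehat H}.$$
> For $v\in\mathcal V$, set $\widehat m_v=\langle v(x_t)\rangle$, $\widehat S_v=\langle v(x_t)x_tx_t^\top\rangle$, and
> $$\widehat\psi_v=\tfrac14\,\mathrm{tr}\big(\langle x_tx_t^\top\rangle\,\widehat S_v^{-1}\langle\delta_t^2v(x_t)x_tx_t^\top\rangle\,\widehat S_v^{-1}\big).$$
> Select a $v$ minimizing $\widehat m_v\widehat\psi_v$.
>
> 3. **Improvement.** Let $T_3=T^{3/5}$ and $s^2=(T\widehat\psi_v/\widehat m_v)^{1/2}/T_3$. For $T_3$ rounds play $a_t=-K_2x_t+\eta_t$, where $\eta_t=s\sqrt{v(x_t)}\,\widehat R^{-1/2}\zeta_t$. With $\delta_t$ as above, set
> $$K_3=K_2+\frac1{2s^2}\langle\delta_t\eta_tx_t^\top\rangle\,\langle v(x_t)x_tx_t^\top\rangle^{-1}.$$
>
> 4. **Exploitation.** Play $a_t=-K_3x_t$ until time $T$.
>
> **Safeguard.** If a quantity is undefined, or a planned action would give $|z_t|>T$, play $a_t=-K_1x_t$ from then on.

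To state the results, let $x\sim\mathcal N(0,\Sigma)$ and
$$\omega(x)=|W^{1/2}H\Gamma x|^2+\omega_0,\qquad\omega_0=\tfrac12\mathrm{tr}\big((HW)^2\big).$$
The TD error of the optimal policy on $F$ has conditional variance $4\omega(x)$. Define
$$m_v=\mathbf E\,v(x),\quad S_v=\mathbf E[v(x)xx^\top],\quad\psi_v=\mathbf E\big[v(x)\omega(x)|\Sigma^{1/2}S_v^{-1}x|^2\big],\quad\Psi(v)=m_v\psi_v .$$
For every profile, $m_v>0$, $S_v\succ0$ and $\psi_v>0$.

**Theorem 3.1 (lower bound).** *Let $\varepsilon_T\to0$ and $T^{1/4}\varepsilon_T\to\infty$. Every algorithm, even one that is told $F$, $W$ and $\varepsilon_T$, satisfies*
$$\liminf_{T\to\infty}\ \sup_{P\in\mathcal Q(F,\varepsilon_T)}\frac{\mathrm{Regret}_T(P)}{\sqrt T}\ \ge\ 2d\,\|Z\|_* .$$

**Theorem 3.2 (upper bound).** *Suppose that $A-BK_1$ is stable. For every sequence $P_T\to F$, Algorithm 1 satisfies*
$$\lim_{T\to\infty}\frac{\mathrm{Regret}_T(P_T)}{\sqrt T}=2d\min_{v\in\mathcal V}\sqrt{\Psi(v)} .$$
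*There are profiles $v_1,v_2,\dots$, depending only on $n$, such that $\inf_j\sqrt{\Psi(v_j)}=\|Z\|_*$ for every LQ system.*

The convergence $P_T\to F$ may be arbitrarily slow. Theorem 3.2 therefore also gives $O(\sqrt T)$ regret uniformly on $\mathcal Q(F,\varepsilon)$ for some fixed $\varepsilon>0$. Applying the two theorems to nearly worst-case sequences $P_T$ gives our main conclusion.

**Corollary 3.3.** *For $\varepsilon_T$ as in Theorem 3.1,*
$$\lim_{T\to\infty}\ \inf_{\text{algorithms}}\ \sup_{P\in\mathcal Q(F,\varepsilon_T)}\frac{\mathrm{Regret}_T(P)}{\sqrt T}=2d\,\|Z\|_* .$$
*Every algorithm that is regular at $F$ has regret at least $(2d\|Z\|_*-o(1))\sqrt T$ on the LQ system $F$ itself. Algorithm 1 is regular, so this constant cannot be increased.*

For comparison we record a routine computation for a model-based variant, proved in Appendix B.

**Proposition 3.4.** *If $A\neq0$, a variant of Algorithm 1 that fits a linear model has regret $(2d\|Z\|_F+o(1))\sqrt T$ on $F$. It needs no prior information on $F$ or $W$ beyond $K_1$.*

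For example, if $d=n$ and $A=B=M=N=W=I$, then $Z=5^{-1/4}I$. The model-free constant is $2\cdot5^{-1/4}n^2$ and the model-based one is $2\cdot5^{-1/4}n^{3/2}$. In general, the constant profile has $\Psi(1)=(n+2)\|Z\|_F^2+n\omega_0$. In this example it comes within a factor of two of the model-free optimum for large $n$.

One may ask whether the gap arises only because (1) concerns a single policy. The next theorem, proved in Appendix C, shows that it does not. It concerns systems with random coefficients,
$$x_{t+1}=(F+E_t)z_t+w_{t+1}, \tag{2}$$
where the $E_t$ are i.i.d. centered Gaussian matrices. For these systems the backup of every quadratic function is quadratic. In particular, every mean-square stabilizing linear policy has a quadratic $Q$-function.

**Theorem 3.5.** *Let $W=I$, $b=\max(\|G\|,\|C^{-1}\|)$ and $0<\gamma\le1/(2b^2)$. Suppose that $T$ exceeds a fixed polynomial in $n$, $d$, $b$ and $1/\gamma$. For every algorithm, even one that knows $F$, there is a system (2) in $\mathcal Q$ with $\mathbf E|E_tz|^2\le2\gamma|z|^2$ for all $z$ and*
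$$\mathrm{Regret}_T\ \ge\ \tfrac14\,d\,\mathrm{tr}(H)\sqrt{\gamma T}\ \ge\ \frac{nd}{4b}\sqrt{\gamma T}.$$

All our proofs use one decomposition of the regret. Let $\Delta_t=|a_t+K_Px_t|^2_{R_P}$ and $\mathcal A_k=\mathbf E\sum_{t\le k}\Delta_t$. By (1),
$$c_t-\lambda_P+|x_{t+1}|^2_{H_P}-|x_t|^2_{H_P}=\Delta_t+\xi_t, \tag{3}$$
where $\xi_t$ has mean zero given the history up to $z_t$. Summing gives
$$\mathrm{Regret}_T=\mathcal A_T-\mathbf E|x_{T+1}|^2_{H_P}. \tag{4}$$
The following lemma, proved in Appendix A, removes the last term from lower bounds.

**Lemma 3.6.** *Suppose that $H_P\preceq hM$, that $k\le T$, and that $(1+1/h)^k>1+\mathbf E\sum_{t\le T}c_t$. Then $\mathrm{Regret}_T\ge\mathcal A_{T-k}-k\lambda_P-1$.*

## 4 Value function estimation

Throughout Sections 4 and 5, fix a sequence $P=P_T\to F$. We use the following conventions.

- An event is *negligible* if its probability is $O(T^{-p})$ for every $p$.
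- $X=O_*(r_T)$ means that $\|X\|_{L^p}=O(r_T)$ for every $p$. We define $o_*$ in the same way.
- $X\rightsquigarrow X_\infty$ means that, outside a negligible event, $|X-X_\infty|$ is at most a deterministic $o(1)$.

By Markov's inequality, $X=O_*(r_T)$ implies $|X|\le T^{0.001}r_T$ outside a negligible event. By Burkholder's inequality, an average of $\tau$ martingale differences that are uniformly $O_*(r_T)$ is $O_*(r_T/\sqrt\tau)$. The next two lemmas are proved in Appendix A.

**Lemma 4.1.** $(G_P,H_P,\lambda_P)\to(G,H,\lambda)$.

**Lemma 4.2.** *Fix $\beta\in\{0,1\}$ and a gain $L$ with $A-BL$ stable. Consider a phase of length at least $T^{2/5}$ whose first state is $O_*(1)$, and in which*
$$a_t=-Lx_t+\beta\zeta_t+\nu_t,\qquad|\nu_t|\le o(1)(|x_t|+|\zeta_t|),$$
*with a deterministic $o(1)$. Then $(z_t,x_{t+1})=O_*(1)$ uniformly over the phase.*

*Moreover, let $f$ be a fixed function whose local Lipschitz constant grows at most polynomially. Then $\langle f(z_t,\zeta_t,x_{t+1})\rangle\rightsquigarrow\bar f$, where $\bar f$ is the stationary mean on the LQ system $F$ with $\nu_t=0$. The convergence also holds in every $L^p$.*

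We analyze an *ideal run*, in which the safeguard is switched off. At the end of each phase, if its estimates are undefined or violate the accuracy stated in the corresponding lemma below, they are replaced by their targets. The lemmas show that each replacement is a negligible event. Lemma 4.2 applies to Phase 1 with $(L,\beta)=(K_1,1)$. Because of the replacements, it applies to the later phases with $(L,\beta)=(K,0)$.

### 4.1 State-action value function

**Lemma 4.3.** *Outside a negligible event, $\|\widehat G-G_P\|\le T^{-0.19}$.*

*Proof.* The stationary law of $z$ in Phase 1 on $F$ is a nondegenerate Gaussian. By Lemma 4.2, the normalized Gram matrix of the regression converges, in the sense of $\rightsquigarrow$, to a positive definite matrix. The same lemma gives $\widehat{\mathcal T}\rightsquigarrow\mathcal T$ as affine maps, where $\mathcal TX=C+F^\top XF$.

At $X=H_P$ the regression is correctly specified by (1), with noise $\xi_t$. The average of $\xi_t$ times the features is $O_*(T^{-1/5})$. Hence, outside a negligible event,
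$$\|\widehat{\mathcal T}H_P-G_P\|\le T^{-0.195}. \tag{5}$$

The derivative of $\mathcal S\circ\mathcal T$ at $H$ is $X\mapsto\Gamma^\top X\Gamma$, whose spectral radius is less than one. So in a suitable norm, the derivative has norm bounded away from one from below on a closed ball around $H$. The iterates from $0$ reach the interior of this ball in a fixed number of steps.

By continuity, if $\widehat{\mathcal T}$ is close enough to $\mathcal T$, then $\mathcal S\circ\widehat{\mathcal T}$ maps the ball into itself, contracts it by a fixed factor $\varrho<1$, and has iterates $X_j$ that enter it after the same number of steps. The ball contains $H_P$ for large $T$. From then on,
$$\|X_{j+1}-H_P\|\le\varrho\|X_j-H_P\|+\|\mathcal S(\widehat{\mathcal T}H_P)-\mathcal S(G_P)\| .$$
After $\log^2T$ steps the error is $O(T^{-0.195})$. A second use of (5) completes the proof. ∎

In the ideal run, $D:=K_P-K_2$ and $\widehat R-R_P$ are therefore surely $O(T^{-0.19})$.

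### 4.2 State value function

The policy $K_2$ need not have a quadratic value function. It is close enough to optimal, however, that LSTD on its trajectory estimates $H_P$.

**Lemma 4.4.** *Outside a negligible event, $\|\widehat H-H_P\|+|\widehat\lambda-\lambda_P|\le T^{-0.37}$. Also, $(\widehat m_v,\widehat\psi_v)\rightsquigarrow(m_v,\psi_v)$ for every $v\in\mathcal V$.*

*Proof.* The LSTD equations are linear in $(\widehat H,\widehat\lambda)$. By Lemma 4.2, their coefficient map converges, up to sign, to
$$(X,\ell)\mapsto\mathbf E\Big[\big(x^\top(X-\Gamma^\top X\Gamma)x+\ell-\mathrm{tr}(XW)\big)\,(1,xx^\top)\Big].$$
If the image is zero, the polynomial in parentheses is orthogonal to itself and so vanishes. Stability of $\Gamma$ then gives $X=0$ and $\ell=0$. Thus the limiting map is invertible.

By (3), the residual of the equations at $(H_P,\lambda_P)$ is
$$\big\langle(\Delta_t+\xi_t)(1,x_tx_t^\top)\big\rangle=O_*(T^{-0.38})+O_*(T^{-2/5}),$$
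since $\Delta_t=|Dx_t|^2_{R_P}$. This proves the first claim.

For the second, expand $\delta_t^2$ as a polynomial in $(\widehat H,\widehat\lambda)$ and apply Lemma 4.2 to each coefficient. In the limit the TD error is $2w^\top H\Gamma x+w^\top Hw-\mathrm{tr}(HW)$, whose conditional second moment is $4\omega(x)$. ∎

### 4.3 Policy improvement

In the ideal run, $s\asymp T^{-1/20}$ and $s\sqrt{T_3}\asymp T^{1/4}$. For the selected profile $v$, define the Phase 3 averages
$$\bar S=\langle v(x_t)x_tx_t^\top\rangle,\qquad U=\frac1{2s^2}\langle\xi_t\eta_tx_t^\top\rangle=O_*(T^{-1/4}).$$

**Lemma 4.5.** *We have $\bar S-S_v\rightsquigarrow0$, and $\|K_3-K_P\|\le T^{-1/5}$ outside a negligible event. If $K_3$ is replaced by $K_P$ when either bound fails, then*
$$K_3-K_P=US_v^{-1}+o_*(T^{-1/4}).$$

*Proof.* The first claim follows from Lemma 4.2, applied to each profile in $\mathcal V$. By (3) and Lemma 4.4,
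$$\delta_t=\xi_t+2\eta_t^\top R_PDx_t+\big(|\eta_t|^2_{R_P}+|Dx_t|^2_{R_P}\big)+O_*(T^{-0.37}).$$
We compute the contribution of each term to $\langle\delta_t\eta_tx_t^\top\rangle/(2s^2)$.

- The first term gives $U$.
- The conditional covariance of $\eta_t$ is $s^2v(x_t)\widehat R^{-1}$. So the second term gives $\widehat R^{-1}R_PD\bar S$ plus a martingale average of size $O_*(T^{-0.19}T_3^{-1/2})$. The sum is $D\bar S+O_*(T^{-0.38})$.
- The third term, multiplied by $\eta_t$, is odd in $\zeta_t$. It gives a martingale average of size $O_*(T^{-1/10}T^{-1/4})$.
- The last term gives $O_*(T^{-0.37}T^{1/20})=O_*(T^{-0.32})$.

Therefore $K_3=K_2+D+(U+O_*(T^{-0.32}))\bar S^{-1}$. Since $K_2+D=K_P$, the remaining claims follow. ∎

## 5 Analysis of the algorithm

We now prove Theorem 3.2. Let $\Psi_*=\min_{v\in\mathcal V}\Psi(v)$. In the ideal run, the selected profile satisfies $\Psi(v)=\Psi_*$ for all large $T$.

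**Regret of the ideal run.** By (4) and Lemma 4.2, the regret is $\mathcal A_T+O(1)$. Phase 1 contributes $O(T^{2/5})$ to $\mathcal A_T$. Phase 2 contributes $O(T^{4/5-0.38})=o(\sqrt T)$. Phase 3 contributes
$$\mathbf E\big[s^2T_3\,\mathrm{tr}(\widehat R^{-1}R_P)\,\langle v(x_t)\rangle\big]+O(T^{3/5-0.38})=\big(d\sqrt{\Psi_*}+o(1)\big)\sqrt T .$$

In Phase 4 we have $\langle x_tx_t^\top\rangle=\Sigma+o_*(1)$. By Lemma 4.5 and Hölder's inequality, this phase contributes
$$T\,\mathbf E\|\widehat R^{1/2}US_v^{-1}\Sigma^{1/2}\|_F^2+o(\sqrt T).$$
The quantities $v$, $s$ and $\widehat R$ are fixed at the start of Phase 3. By orthogonality of martingale differences, the main term equals
$$\mathbf E\Big[\frac{T}{s^2T_3}\Big\langle\tfrac14\xi_t^2\,v(x_t)\,|\zeta_t|^2\,|\Sigma^{1/2}S_v^{-1}x_t|^2\Big\rangle\Big],$$
where the average is over Phase 3.

Here $\xi_t$ is a polynomial in $(z_t,x_{t+1})$ whose coefficients converge, by Lemma 4.1. In the limiting process $\zeta_t$ is independent of the states. By Lemma 4.2, the average is $d\psi_v+o_*(1)$. Since $T/(s^2T_3)=(T\widehat m_v/\widehat\psi_v)^{1/2}$, Phase 4 also contributes $(d\sqrt{\Psi_*}+o(1))\sqrt T$. The total is $(2d\sqrt{\Psi_*}+o(1))\sqrt T$.

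**The actual run.** In the ideal run, the event $\max_t|z_t|>T$ is negligible. So the two runs coincide outside a negligible event.

In the actual run, at each time either $|z_t|\le T$ or $a_t=-K_1x_t$. In a norm for which $A-BK_1$ is a contraction, this gives $\|x_{t+1}\|_{L^4}\le\varrho\|x_t\|_{L^4}+O(T)$ for some $\varrho<1$. The total cost of either run thus has $L^2$ norm $O(T^3)$. By Cauchy–Schwarz, the two regrets differ by $o(1)$.

**Choice of profiles.** Let $\sigma_i$ be the singular values of $Z$, with orthonormal right singular vectors $e_i$. The quantity $\Psi(v)$ depends continuously on the moments, up to order four, of the measure $v(x)\mathcal N(0,\Sigma)(dx)$.

Replace this measure by point masses $p_i=(\sigma_i^2+\omega_0/r^2)^{1/2}$ at the points $r\Sigma^{1/2}e_i$. At these points $\omega=r^2p_i^2$. In the basis $(e_i)$, the second moment matrix is $r^2\Sigma^{1/2}\mathrm{diag}(p)\Sigma^{1/2}$. Substituting gives
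$$m=\psi=\sum_ip_i\ \longrightarrow\ \|Z\|_*\qquad\text{as }r\to\infty.$$
Sums of $n$ tent functions with rational centers, radii and heights approximate these moments arbitrarily well. Enumerate all such sums as $v_1,v_2,\dots$. Then $\inf_j\sqrt{\Psi(v_j)}\le\|Z\|_*$. The reverse inequality follows from Theorem 3.1. ∎

## 6 Analysis of the lower bound

We prove Theorem 3.1. Linear changes of the state and action coordinates preserve the singular values of $Z$ and change $\varepsilon_T$ by at most a constant factor. So assume $W=I$ and $R=I$, and put $\kappa=d\|Z\|_*$.

Suppose that, along a subsequence, an algorithm has regret at most $r_0\sqrt T$ throughout $\mathcal Q(F,\varepsilon_T)$. We must show that $r_0\ge2\kappa$.

### 6.1 The hard systems

Let $\rho=c_0\varepsilon_T$ for a small constant $c_0>0$, and let $\sigma^2(z)=1+\rho^2|z|^2$. For $\theta\in\mathbb R^{n\times(n+d)}$, consider the equations
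$$G_\theta=C+(F+\theta)^\top H_\theta(F+\theta)+\rho^2\mathrm{tr}(H_\theta)I,\qquad H_\theta=\mathcal S(G_\theta). \tag{6}$$
The map $X\mapsto X-\Gamma^\top X\Gamma$ is invertible. By the implicit function theorem, (6) has a solution that is smooth in $(\theta,\rho)$ near $(0,0)$ and equals $(G,H)$ there. Let $R_\theta$ and $K_\theta$ be the associated matrices. The subscript $0$ means $\theta=0$ with the current $\rho$.

Let $u(z)$ be the unit vector along $H_0Fz$, or a fixed unit vector if $Fz=0$. Define
$$\mu_\theta(z)=Fz+u(z)u(z)^\top\theta z,\qquad\sigma_\theta^2(z)=\sigma^2(z)+\frac{|(F+\theta)z|^2_{H_\theta}-|\mu_\theta(z)|^2_{H_\theta}}{\mathrm{tr}\,H_\theta},$$
and the kernels
$$P_\theta(\cdot\mid z)=\mathcal N\big(\mu_\theta(z),\sigma_\theta^2(z)I\big),\qquad\widetilde P_\theta(\cdot\mid z)=\mathcal N\big(\mu_\theta(z),\sigma^2(z)I\big).$$
By construction, $P_\theta$ satisfies (1) exactly, with matrix $G_\theta$ and average cost $\mathrm{tr}\,H_\theta$. The kernel $\widetilde P_\theta$ is a Gaussian linear model in $\theta$.

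The variance correction is small. Put $p=(I-uu^\top)\theta z$. The numerator above equals $2p^\top H_\theta\mu_\theta+|p|^2_{H_\theta}$. We have $p^\top H_0Fz=0$ and $H_\theta\mu_\theta-H_0Fz=O(\|\theta\||z|)$. Hence
$$|\sigma_\theta^2(z)-\sigma^2(z)|=O\big(\|\theta\|\,|z|\,|\theta z|\big). \tag{7}$$

In this section write $\eta=a+K_0x$. Parametrize $\theta$ by $\Theta\in\mathbb R^{n\times d}$ and $\Xi\in\mathbb R^{n\times n}$ through
$$\theta z=\Theta\eta+\Xi x .$$
For a fixed $\ell$, let $\mathcal B$ be the set where $\|\Theta\|_F\le\ell T^{-1/4}$ and $\|\Xi\|_F\le\ell T^{-1/2}$.

On $\mathcal B$ we have $\|\theta\|=o(\rho)$, so (7) gives $1\le\sigma_\theta^2(z)\le1+2\rho^2|z|^2$. A transition of $P_\theta$ is thus $Fz+w+e$ with $|e|\le\rho|z|(1+\sqrt2|w|)$. For small $c_0$ and large $T$, this shows that $P_\theta\in\mathcal Q(F,\varepsilon_T)$.

We also need the derivative of $K_\theta$ at $\theta=0$. Let $J=\binom{I}{-K_0}$, so that $\theta J=\Xi$. Differentiating gives $\dot H=J^\top\dot GJ$ and $\dot K=R_0^{-1}(0\;\,I)\dot GJ$. In a direction with $\Xi=0$, the equation for $\dot H$ obtained from (6) is homogeneous, so $\dot H=0$. Then $\dot G=\theta^\top H_0F+F^\top H_0\theta$ and $\dot K=R_0^{-1}\Theta^\top H_0FJ$. Since $\rho\to0$, uniformly on $\mathcal B$,
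$$(K_\theta-K_0)\Sigma^{1/2}=\Theta^\top Z+o(T^{-1/4}). \tag{8}$$

### 6.2 Consequences of low regret

All estimates in this subsection are uniform over $\theta\in\mathcal B$. Let $\tau=T-\lceil\log^2T\rceil$. Sums run over $t\le\tau$.

The expected total cost under $P_\theta$ is $O(T)$, so $\mathbf E_\theta\sum|z_t|^2=O(T)$. By Lemma 3.6,
$$\mathbf E_\theta\sum\Delta_t\le(r_0+o(1))\sqrt T. \tag{9}$$
With (8), this gives $\mathbf E_\theta\sum|\eta_t|^2=O(\sqrt T)$. It follows that $\mathbf E_\theta\sum|\theta z_t|^2=O(1)$.

*The two kernels are indistinguishable.* By (7), the ratio $\sigma_\theta^2/\sigma^2$ tends to one uniformly in $z$. Since $|z|/\sigma^2(z)\le1/\rho$, it also equals $1+O(\|\theta\||\theta z|/\rho)$. The Kullback–Leibler divergence of one transition is therefore $O(\|\theta\|^2|\theta z|^2/\rho^2)$. By the chain rule, the laws of $(z_1,\dots,z_\tau)$ satisfy
$$\mathrm{KL}(P_\theta\,\|\,\widetilde P_\theta)=O(T^{-1/2}\rho^{-2})\to0. \tag{10}$$

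*The state covariance is $\Sigma$.* Under $P_\theta$ we have $x_{t+1}=\Gamma x_t+w_{t+1}+g_t$, where $g_t=B(a_t+Kx_t)+e_{t+1}$. By (9), $K_\theta\to K$ and $\rho\to0$, we get $\mathbf E_\theta\sum|g_t|^2=o(T)$. As $\Gamma$ is stable, the expected total squared distance from the process with $g_t=0$ is also $o(T)$. Hence $\widehat\Sigma:=T^{-1}\sum x_tx_t^\top\to\Sigma$ in probability.

*The regret splits into two parts.* Regress $\eta_t$ on $x_t$ by least squares, writing $\eta_t=\bar Lx_t+r_t$ with $\sum r_tx_t^\top=0$. Then
$$\sum|a_t+K_\theta x_t|^2=\sum|r_t|^2+T\,\big\|(\bar L+K_\theta-K_0)\widehat\Sigma^{1/2}\big\|_F^2 .$$
Define
$$Y=T^{-1/2}\sum|r_t|^2,\qquad\Lambda=Y+\sqrt T\,\big\|\bar L\Sigma^{1/2}+\Theta^\top Z\big\|_F^2 .$$
By (9), $T^{-1/2}\sum\Delta_t$ is bounded in probability. Using (8), $R_\theta\to I$ and $\widehat\Sigma\to\Sigma$, we see that its difference from $\Lambda$ tends to zero in probability.

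For every fixed $k>0$, this gives $\mathbf E_\theta[\Lambda\wedge k]\le r_0+o(1)$. By (10) and Pinsker's inequality, the same bound holds under $\widetilde P_\theta$.

### 6.3 The posterior risk

Fix $\alpha\ge1$. Draw all entries of $\Theta$ and $\Xi$ independently, from $\mathcal N(0,\alpha T^{-1/2})$ and $\mathcal N(0,\alpha^2T^{-1})$ respectively, and run the algorithm on $\widetilde P_\theta$. The prior mass outside $\mathcal B$ does not depend on $T$ and tends to zero as $\ell\to\infty$. Therefore
$$\limsup_T\ \widetilde{\mathbf E}[\Lambda\wedge k]\le r_0. \tag{11}$$

Given the data $(z_1,\dots,z_\tau)$, the posterior is Gaussian. Since $\sigma\ge1$, its precision is at most the quadratic form
$$\frac{\sqrt T}{\alpha}\|\Theta\|_F^2+\frac{T}{\alpha^2}\|\Xi\|_F^2+\sum\big(u(z_t)^\top(\Theta\eta_t+\Xi x_t)\big)^2 .$$
The precision $\mathcal J$ of the marginal of $\Theta$ is obtained by minimizing over $\Xi$. Choosing $\Xi=-\Theta\bar L$ turns each summand into $(u(z_t)^\top\Theta r_t)^2$. As a quadratic form in $\Theta$, this has trace $|r_t|^2$. (Without the projection onto $u$, the trace would be $n|r_t|^2$.) Thus
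$$\mathrm{tr}\,\mathcal J\le\sqrt T\,(Y+\iota),\qquad\iota:=\frac{nd}{\alpha}+\frac{n\sqrt T\,\|\bar L\|_F^2}{\alpha^2}.$$

Let $\mathcal Z=I_d\otimes ZZ^\top$ be the matrix of the form $\Theta\mapsto\|\Theta^\top Z\|_F^2$. By Cauchy–Schwarz,
$$\mathrm{tr}(\mathcal Z\mathcal J^{-1})\ \mathrm{tr}\,\mathcal J\ \ge\ (\mathrm{tr}\,\mathcal Z^{1/2})^2=\kappa^2 .$$
Both $Y$ and $\bar L$ are functions of the data. So the posterior mean $\bar\Lambda$ of $\Lambda$ satisfies
$$\bar\Lambda\ \ge\ Y+\sqrt T\,\mathrm{tr}(\mathcal Z\mathcal J^{-1})\ \ge\ Y+\frac{\kappa^2}{Y+\iota}\ \ge\ 2\kappa-\iota. \tag{12}$$

It remains to remove $\iota$ and the truncation. Since $\Sigma\succeq I$,
$$\sqrt T\|\bar L\|_F^2\le2\Lambda+2\|Z\|^2\sqrt T\|\Theta\|_F^2 .$$
Take posterior means and substitute into (12) on the event $\{\bar\Lambda<2\kappa\}$. As $\widetilde{\mathbf E}[\sqrt T\|\Theta\|_F^2]=nd\alpha$, we obtain
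$$\widetilde{\mathbf E}(2\kappa-\bar\Lambda)_+\le\frac{nd}\alpha+\frac{2n}{\alpha^2}\big(2\kappa+\|Z\|^2nd\alpha\big)=O(1/\alpha).$$

Given the data, $\Lambda$ is a nonnegative constant plus the squared norm of a Gaussian vector. Its conditional second moment is therefore at most $3\bar\Lambda^2$. Apply the inequality $y\wedge k\ge y-y^2/(4k)$ to $y=\Lambda\,(\bar\Lambda\wedge2\kappa)/\bar\Lambda\le\Lambda$, with $y=0$ if $\bar\Lambda=0$. This yields
$$\widetilde{\mathbf E}[\Lambda\wedge k]\ \ge\ \widetilde{\mathbf E}[\bar\Lambda\wedge2\kappa]-\frac{3\kappa^2}{k}\ \ge\ 2\kappa-O(1/\alpha)-\frac{3\kappa^2}k .$$
Combining this with (11) and letting $\alpha,k\to\infty$ gives $r_0\ge2\kappa$. ∎

## 7 Discussion

A learner that relies only on the form of the optimal value function cannot in general match model-based LQ control. Relative to the method of Proposition 3.4, its regret is larger by exactly $\|Z\|_*/\|Z\|_F$. This ratio never exceeds $\sqrt n$, however many inputs the system has and however slowly it mixes. Any further loss can be removed asymptotically by a better TD algorithm.

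The results have three limitations. First, the statement about the LQ system itself concerns regular algorithms. It does not cover, for example, a learner that tests for linearity and then switches to a model. Second, the exact constant is asymptotic and assumes a known horizon. Near-optimal profiles explore at rare states, so they may need very long horizons. Third, when all quadratic functions have quadratic backups, we prove only the lower bound of Theorem 3.5. The exact constant for that class remains open.

## References

- Y. Abbasi-Yadkori, N. Lazić, Cs. Szepesvári. Model-free linear quadratic control via reduction to expert prediction. AISTATS, 2019. arXiv:1804.06021.
- Y. Abbasi-Yadkori, Cs. Szepesvári. Regret bounds for the adaptive control of linear quadratic systems. COLT, 2011.
- D. Bertsekas. *Dynamic Programming and Optimal Control*. Athena Scientific, 1995.
- A. Cassel, T. Koren. Online policy gradient for model free learning of linear quadratic regulators with $\sqrt T$ regret. ICML, 2021.
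- G. Chamberlain. Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics*, 1987.
- D. Cheikhi, D. Russo. On the limited representational power of value functions and its links to statistical (in)efficiency. Preprint, 2024.
- A. Cohen, T. Koren, Y. Mansour. Learning linear-quadratic regulators efficiently with only $\sqrt T$ regret. ICML, 2019.
- D. Foster, N. Golowich, J. Qian, A. Rakhlin, A. Sekhari. Model-free reinforcement learning with the decision-estimation coefficient. NeurIPS, 2023.
- R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- K. Krauth, S. Tu, B. Recht. Finite-time analysis of approximate policy iteration for the linear quadratic regulator. NeurIPS, 2019.
- Z. Liu. Controller identifiability: the boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063, 2026.
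- H. Mania, S. Tu, B. Recht. Certainty equivalence is efficient for linear quadratic control. NeurIPS, 2019.
- M. Simchowitz, D. Foster. Naive exploration is optimal for online LQR. ICML, 2020.
- W. Sun, N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford. Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. COLT, 2019.
- S. Tu, B. Recht. The gap between model-based and model-free methods on the linear quadratic regulator: an asymptotic viewpoint. COLT, 2019.
- A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
- F. Wang, L. Janson. Exact asymptotics for linear quadratic adaptive control. *JMLR*, 2021.
- I. Ziemann, H. Sandberg. Regret lower bounds for learning linear quadratic Gaussian systems. arXiv:2201.01680, 2022.

## A Auxiliary lemmas

### A.1 Proof of Lemma 3.6

Let $s_j=\mathbf E\sum_{t=T-j+1}^Tc_t$. Suppose that $\mathbf E|x_{T-j+1}|^2_{H_P}>s_j+1$ for all $1\le j\le k$. Then
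$$s_j-s_{j-1}=\mathbf E\,c_{T-j+1}>(s_{j-1}+1)/h .$$
This gives $s_k+1>(1+1/h)^k$, which contradicts the hypothesis.

So some $j\le k$ has $\mathbf E|x_{T-j+1}|^2_{H_P}\le s_j+1$. By (4) at time $T-j$, and since $\lambda_P\ge0$,
$$\mathrm{Regret}_T=\mathcal A_{T-j}-\mathbf E|x_{T-j+1}|^2_{H_P}+s_j-j\lambda_P\ge\mathcal A_{T-k}-1-k\lambda_P .\qquad∎$$

### A.2 Proof of Lemma 4.1

Insert $x_+=Fz+w+e$ into (1). Letting $|z|\to\infty$, and separately taking $z=0$, gives
$$G_P=C+F^\top H_PF+O(\varepsilon_T\|H_P\|),\qquad\lambda_P=\mathrm{tr}(H_PW)+O(\varepsilon_T\|H_P\|).$$
Evaluating $z^\top G_Pz$ at $a=-Kx$ shows that
$$H_P\preceq M+K^\top NK+\Gamma^\top H_P\Gamma+O(\varepsilon_T\|H_P\|)I .$$
Iterating gives $H_P\preceq H+O(\varepsilon_T\|H_P\|)I$, so $H_P$ is bounded. Every limit point is a positive semidefinite solution of $X=\mathcal S(C+F^\top XF)$, and therefore equals $H$. ∎

### A.3 Proof of Lemma 4.2

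Index the phase by $t=1,\dots,\tau$. We have
$$x_{t+1}=(A-BL)x_t+\beta B\zeta_t+w_{t+1}+g_t,\qquad g_t=B\nu_t+e_{t+1}.$$
For each $q$, the conditional expectation of $|g_t|^q$ given the history up to $x_t$ is at most $o(1)(1+|x_t|^q)$. In a norm for which $A-BL$ is a contraction, it follows that $\|x_{t+1}\|_{L^q}\le\varrho\|x_t\|_{L^q}+O(1)$ for some $\varrho<1$ and all large $T$. This proves the moment bound.

Let $(x_t^\circ,a_t^\circ)$ be the stationary process driven by the same $\zeta_t$ and $w_t$, with $\nu_t=e_t=0$. Resampling its initial state or one innovation changes $\sum_t f(z_t^\circ,\zeta_t,x_{t+1}^\circ)$ by $O_*(1)$, because the effect decays geometrically. Burkholder's inequality for the Doob martingale gives
$$\langle f(z_t^\circ,\zeta_t,x_{t+1}^\circ)\rangle=\bar f+O_*(\tau^{-1/2}).$$

By stability and Young's convolution inequality, for $q\ge1$,
$$\sum_{t\le\tau+1}|x_t-x_t^\circ|^q\le O(1)\Big(|x_1-x_1^\circ|^q+\sum_{t\le\tau}|g_t|^q\Big)\le o(1)\sum_{t\le\tau}(1+|x_t|^q)+O_*(\sqrt\tau).$$
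The last step replaces $|g_t|^q$ by its conditional mean and bounds the martingale remainder. Now use $|x_t|^q\le2^q(|x_t^\circ|^q+|x_t-x_t^\circ|^q)$ and absorb the second part into the left side. This shows that the average of $|x_t-x_t^\circ|^q$ is $\rightsquigarrow0$ for every $q$, and the same follows for the actions.

The Lipschitz condition and Cauchy–Schwarz now give $\langle f\rangle\rightsquigarrow\bar f$. Convergence in $L^p$ follows because all moments are bounded. ∎

## B Proof of Proposition 3.4

Take $P=F$ and $\mathcal V=\{1\}$, and let $\Gamma_2=A-BK_2$. We change Algorithm 1 in two places.

In Phase 2, also regress $x_{t+1}$ on $x_t$, obtaining $\widehat\Gamma$ and a residual covariance $\widehat W$. Use
$$\widehat\psi=\big\|\widehat W^{1/2}\widehat H\widehat\Gamma\langle x_tx_t^\top\rangle^{1/2}\big\|_F^2 .$$
By Lemma 4.2 and the martingale bound, $\|\widehat\Gamma-\Gamma_2\|\le T^{-0.39}$ outside a negligible event, and $\widehat\psi\rightsquigarrow\|Z\|_F^2>0$.

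In Phase 3, regress $x_{t+1}-\widehat\Gamma x_t$ on $\eta_t$ to obtain $\widehat B$, and set
$$K_3=K_2+\widehat R^{-1}(\widehat B^\top\widehat H\widehat\Gamma-NK_2).$$
We have $R(K-K_2)=B^\top H\Gamma_2-NK_2$ and $s^{-2}\langle\eta_t\eta_t^\top\rangle\rightsquigarrow R^{-1}$. The errors in $\widehat R$, $\widehat H$ and $\widehat\Gamma$ contribute $O_*(T^{-0.34})$ to $K_3$. So in the ideal run,
$$K_3-K=s^{-2}\langle\eta_tw_{t+1}^\top\rangle H\Gamma+o_*(T^{-1/4}).$$
Since $\mathbf E|\Sigma^{1/2}\Gamma^\top Hw|^2=\|Z\|_F^2$, the computation of Section 5 applies with $m_v=1$ and with $\|Z\|_F^2$ in place of $\psi_v$. ∎

## C Proof of Theorem 3.5

**The systems.** Let $G(X)=C+F^\top XF+(\gamma/n)\mathrm{tr}(X)I$. The map $X\mapsto\mathcal S(G(X))$ is monotone. We have $G(H)\succeq G$, and $G(2H)\preceq2G$ by the choice of $\gamma$. So the iterates from $H$ increase to a fixed point $H_0\preceq2H$. Let $G_0=G(H_0)$, with associated matrices $R_0$ and $K_0$, and let $\lambda_0=\mathrm{tr}\,H_0$. Then
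$$\|G_0\|\le2b,\qquad n/b\le\mathrm{tr}\,H\le\lambda_0\le2nb .$$

Put $r=\gamma\lambda_0/(4n\sqrt{2b})$. For $D\in\mathbb R^{d\times n}$ with $\|D\|_F\le r$, let $K_D=K_0+R_0^{-1/2}D$ and
$$q_D(z)=\frac\gamma n|z|^2+\frac{|a+K_Dx|^2_{R_0}-|a+K_0x|^2_{R_0}}{\lambda_0}.$$
Since $|a+K_0x|^2_{R_0}\le z^\top G_0z\le2b|z|^2$, the choice of $r$ gives
$$\frac{\gamma}{2n}|z|^2\le q_D(z)\le\frac{2\gamma}n|z|^2 .$$

Let $E_t$ have independent centered Gaussian rows with covariance form $q_D$. Then $\mathbf E|E_tz|^2\le2\gamma|z|^2$, and the kernel of (2) is $\mathcal N(Fz,(1+q_D(z))I)$. It satisfies (1) with value matrix $H_0$, average cost $\lambda_0$, and $\Delta_t=|a_t+K_Dx_t|^2_{R_0}$.

**Estimation.** We use the van Trees inequality (Gill and Levit, 1995). Consider a smooth model with an $m$-dimensional parameter, and an absolutely continuous prior density on a cube that vanishes on the boundary. The Bayes squared error of any estimator is then at least $m^2/(\mathcal I_{\rm data}+\mathcal I_{\rm prior})$. Here $\mathcal I_{\rm data}$ is the prior mean of the trace of the Fisher information of the data, and $\mathcal I_{\rm prior}$ is the trace of the Fisher information of the prior.

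Give the entries of $D$ independent $\cos^2$ densities on $[-r/\sqrt{nd},\,r/\sqrt{nd}]$. Then $\mathcal I_{\rm prior}=\pi^2(nd)^2/r^2$. Let $\mathcal A$ be the prior mean of $\mathcal A_{T-k}$, with $k$ chosen below.

Split $w_t$ into two independent $\mathcal N(0,I/2)$ parts, and reveal one of them, $w_t'$, to the learner. Given the past, $y_{t+1}=x_{t+1}-w'_{t+1}$ has law $\mathcal N(Fz_t,(\frac12+q_D(z_t))I)$. The trace of its Fisher information is
$$\frac{n\,\|\nabla_Dq_D\|_F^2}{2(\frac12+q_D)^2}=\frac{2n\,\Delta_t|x_t|^2}{\lambda_0^2(\frac12+q_D)^2}\le\frac{2n^2\Delta_t}{\gamma\lambda_0^2},$$
because $(\frac12+q_D)^2\ge2q_D\ge\gamma|x_t|^2/n$. For the data up to time $T-k$, we thus have $\mathcal I_{\rm data}\le2n^2\mathcal A/(\gamma\lambda_0^2)$.

Let $\widehat D_t$ be the posterior mean of $D$ after observing $y_t$. Neither $w_t'$ nor $a_t$ changes this posterior, and $w_t'$ is independent of $(D,\widehat D_t,y_t)$. So for $t\ge2$,
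$$\mathbf E\Delta_t\ge\mathbf E|(D-\widehat D_t)(y_t+w_t')|^2\ge\tfrac12\mathbf E\|D-\widehat D_t\|_F^2 .$$
Summing over $2\le t\le T-k$ and applying the van Trees inequality gives
$$\mathcal A\ \ge\ \frac{(T-k-1)\,\gamma\lambda_0^2d^2}{4\mathcal A+64\pi^2n^2d^2b/\gamma}. \tag{13}$$

**Conclusion.** Let $u=d\lambda_0\sqrt{\gamma T}$, and suppose that the regret is less than $u/4$ for every $D$. Lemma 3.6 applies with $h=2b^2$ and $k=O(b^2\log(bndT))$. Once $T$ exceeds a fixed polynomial in $n$, $d$, $b$ and $1/\gamma$, we have
$$k\lambda_0+1\le u/12,\qquad64\pi^2n^2d^2b/\gamma\le u/6,\qquad k+1<T/2 .$$
The lemma then gives $\mathcal A\le u/3$. Substituting this into (13) gives $\mathcal A>(u^2/2)/(3u/2)=u/3$, a contradiction. ∎
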